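\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\hF}{\widehat F}
\newcommand{\SQ}{S_{\mathrm Q}}

\title{Minimax conditional coverage from many quantile levels,\\ with application to quantile double autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantile time series model may be specified at one level or at many, while a value-at-risk forecast is needed at a single level $\tau$. This paper determines what the other levels are worth. The loss is the sum, over $n$ periods, of the squared errors in conditional coverage, and the model is a class of $M$ predictable candidate quantiles. No stationarity, moment or density condition is imposed on the series. For fixed $\tau$, $n^2\le M\le e^n$ and any set of correctly modelled levels that contains $\tau$ and is symmetric about it, the minimax risk has the exact order $\Gamma\log M$, where $\Gamma$ is an explicit measure of the largest gap in the set. The order is $(n\log M)^{1/2}$ for one level, $(n/\log M)^{1/(2K+2)}\log M$ for a fixed number $2K+1$ of optimally placed levels and large $n/\log M$, and $\log M$ for all levels. One procedure attains every rate without knowing which levels are correct. For the quantile double autoregression of order $p$, specified at all levels, it gives the optimal order $p\log n$, provided that the coefficients and a scaled conditional density grow at most polynomially in $n$. Confidence sets with finite-sample coverage and data-driven self-weights are also obtained. The computation is exponential in $p$.
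\end{abstract}

\section{Introduction}

Quantile models have been a basic tool for financial risk since the CAViaR model of Engle and Manganelli (2004) and the quantile autoregression of Koenker and Xiao (2006). The former describes one conditional quantile, and the latter describes all of them. Zhu and Li (2019) added conditional heteroscedasticity to the second approach through the quantile double autoregression (QDAR),
\begin{equation}\label{qdar}
Q_u(y_t\mid\cF_{t-1})=\sum_{i=1}^p\phi_i(u)y_{t-i}+\SQ\Big(b(u)+\sum_{j=1}^p\beta_j(u)y_{t-j}^2\Big),\qquad 0<u<1,
\end{equation}
where $\SQ(x)=|x|^{1/2}\sgn(x)$; see Zhu, Tan, Zheng and Li (2023) for a GARCH-type counterpart.

Such a model is judged by its conditional coverage (Christoffersen, 1998). Let $F_{t-1}$ be the distribution function of $y_t$ given the past $\cF_{t-1}$. A forecast $\widehat q_t$ of the $\tau$th quantile is correct when $F_{t-1}(\widehat q_t)=\tau$, and we measure a sequence of forecasts by
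\begin{equation}\label{loss}
L_n(\widehat q,\tau)=\sum_{t=1}^n\{F_{t-1}(\widehat q_t)-\tau\}^2 .
\end{equation}
This loss is free of scale. It is meaningful whether or not the series has moments, is stationary, or identifies the parameters.

Existing guarantees are mainly of two kinds. Those of the first kind need regularity. The forecast expansion of Zhu and Li (2019, Corollary 2) requires stationarity, a finite mean, a positive conditional density with bounded derivative, and scale coefficients bounded away from zero. Density conditions also underlie the online results of Shen, Xia and Zhou (2024) and the distribution-aware bounds of Bhatnagar et al.\ (2023). Those of the second kind hold for very general sequences, but they control empirical coverage frequencies or proper scores rather than \eqref{loss}; see Gibbs and Cand\`es (2021), Bastani et al.\ (2022), Ding, Gibbs and Tibshirani (2025) and Kim et al.\ (2026). With no model at all, informative conditional coverage is impossible (Lei and Wasserman, 2014; Barber et al., 2021).

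Model \eqref{qdar} is assumed at every level, yet it is fitted one level at a time. It is natural to ask whether the remaining levels can take the place of the regularity conditions. The difficulty is that the coefficient curves are arbitrary, so the model is infinite-dimensional and has no usable likelihood. Our first contribution answers this question.
\begin{itemize}
\item[(a)] Section \ref{sec:all} constructs a predictive distribution from $M$ candidate quantiles. If every level is matched by some candidate, then $L_n=O(\log(Mn))$ with high probability, simultaneously for all $\tau$, and nothing else is assumed. For model \eqref{qdar}, under polynomial bounds on the coefficients and on a scaled density, this gives $O(p\log n)$. The order cannot be improved even for Gaussian autoregressions.
\end{itemize}

A practitioner may trust the model at only a few levels. In regular models, pooling levels improves the constant in the asymptotic variance (Wang, Chen, Lin and Ying, 2024). Without regularity, it turns out to change the rate.
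\begin{itemize}
\item[(b)] Section \ref{sec:some} finds the minimax risk, up to constants depending only on $\tau$, for every set of modelled levels that contains $\tau$ and is symmetric about it, when $n^2\le M\le e^n$. Apart from powers of $\log M$, the risk is $n^{1/2}$ with one level, $n^{1/4}$ with three well-placed levels and $n^{1/6}$ with five. A logarithmic number of levels is as good as all of them. The upper bound is attained without knowing the set. This is the main result of the paper.
\end{itemize}

Finally, Ling (2005) and Zhu and Li (2019, Remark 7) leave open the choice of self-weights, and the portmanteau tests of the latter paper need a finite second moment.
\begin{itemize}
\item[(c)] Section \ref{sec:conf} uses the predictive distribution as a source of self-weights. The resulting confidence sets and specification tests are valid in finite samples without moments. Under the conditions of (a), they exclude every parameter whose cumulative squared coverage error exceeds a multiple of $p\log n$.
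\end{itemize}

Section \ref{sec:model} sets up the problem, Section \ref{sec:disc} concludes, and all proofs are in the Appendix. Throughout, $n\ge10$ is known, $\bar\tau=\min(\tau,1-\tau)$, $x_+=\max(x,0)$, and $I(\cdot)$ is the indicator function. We write $C$ for absolute constants, and $c_\tau,C_\tau$ for positive constants depending only on $\tau$. Their values may change between lines.

\section{Quantile models and conditional coverage}\label{sec:model}

Let $\{y_t\}$ be a real sequence adapted to a filtration $\{\cF_t\}$. Before $y_t$ is observed, the forecaster sees $M$ real, $\cF_{t-1}$-measurable \emph{candidates} $q_t(1),\dots,q_t(M)$. The set of \emph{correctly modelled levels} is
\begin{equation}\label{Tn}
\cT_n=\Big\{u\in(0,1):\ \min_{1\le j\le M}\ \max_{1\le t\le n}|F_{t-1}(q_t(j))-u|\le 1/n\Big\}.
\end{equation}
This set may be random. The forecaster knows neither $\cT_n$ nor which candidate belongs to which level, and candidates may cross. For a given $\delta\in(0,1/2]$, put
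\[
\Lambda=\log(Mn/\delta).
\]
Theorems \ref{thm:all} and \ref{thm:some} below hold in this setting with no further assumption.

To place model \eqref{qdar} in this setting, let $p\le n$ and $\theta=(\phi_1,\dots,\phi_p,b,\beta_1,\dots,\beta_p)'$. Write $q_t(\theta)$ for the right-hand side of \eqref{qdar} with these coefficients. Fix $A\ge1$ and let $\Theta_n=[-n^A,n^A]^{2p+1}$.

\begin{assum}\label{as:scale}
Each $F_{t-1}$ has a density $f_{t-1}$. With probability at least $1-\delta_n$,
\begin{equation}\label{scale}
\Big(1+\max_{1\le i\le p}|y_{t-i}|\Big)\sup_z f_{t-1}(z)\le n^A\qquad\text{for all }t\le n .
\end{equation}
\end{assum}

\begin{assum}\label{as:model}
For a set $\cT\subset(0,1)$, there are vectors $\theta_u\in\Theta_n$ such that, almost surely, $F_{t-1}(q_t(\theta_u))=u$ for all $u\in\cT$ and $t\le n$.
\end{assum}

We say that the model \emph{holds at all levels} if Assumption \ref{as:model} is satisfied with $\cT=[1/(2n),1-1/(2n)]$. As candidates we take the $q_t(\theta)$ with $\theta\in\Theta_n$ on the grid of mesh $h=n^{-2A-3}/100$. By Lemma \ref{lem:grid} in the Appendix, $\log M\le CAp\log n$, and $\cT\subset\cT_n$ whenever \eqref{scale} holds. If the model holds at all levels, then \eqref{scale} implies $\cT_n=(0,1)$.

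\begin{remark}\label{rem:assum}
Assumption \ref{as:scale} only excludes scales that are not polynomial in $n$. If the conditional densities are uniformly bounded and $\max_{t\le n}E|y_t|^\kappa$ grows at most polynomially for some $\kappa>0$, then Markov's inequality gives $\delta_n\le n^{-2}$ for large $A$. This covers very heavy tails and unit roots. For the double autoregression
\[
y_t=\sum_i\phi_iy_{t-i}+\varepsilon_t\Big(\omega+\sum_j\beta_jy_{t-j}^2\Big)^{1/2}
\]
with $\omega>0$, all $\beta_j>0$ and a bounded innovation density, \eqref{scale} holds surely for large $A$, even when the process is explosive. A fractional moment of $\varepsilon_t$ then puts $\theta_u$ in $\Theta_n$. Explosive autoregressions with constant scale are not covered. The density may vanish, the curves $u\mapsto\theta_u$ may be rough, and the scale coefficients may be zero or have mixed signs.
\end{remark}

\section{Forecasting when all levels are modelled}\label{sec:all}

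A quantile model gives no density to $y_t$, but it does assign probabilities to intervals. The procedure treats each such assignment as a separate hypothesis.

Put $q_t(0)=-\infty$ and $q_t(M+1)=+\infty$. A \emph{claim} is a triple $a=(i,j,c)$ with $0\le i,j\le M+1$ and $c\in\{1/n,\dots,(n-1)/n\}$. It asserts that the interval
\[
A_t(a)=\{z\in\mathbb R: q_t(i)<z\le q_t(j)\}
\]
has conditional probability $c$ at every time. The claim is \emph{active} at time $t$ if $A_t(a)$ is neither empty nor the whole line. Start with weights $W_1(a)=1$, and repeat the following steps for $t=1,\dots,n$.

\medskip
\noindent\emph{Step 1.} The candidates cut the line into at most $M+1$ cells, each closed on the right if bounded above. Let $\widehat P_t$ maximize the concave function
\begin{equation}\label{npmle}
\sum_{a\ \mathrm{active}}W_t(a)\big[c\log P(A_t(a))+(1-c)\log\{1-P(A_t(a))\}\big]
\end{equation}
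over probability vectors $P$ on the cells. Among maximizers take the one of least Euclidean norm. Spread its mass uniformly in each bounded cell and exponentially in the two unbounded ones. Let $\hF_{t-1}$ be the resulting continuous distribution function, and put $\widehat q_t(\tau)=\inf\{z:\hF_{t-1}(z)\ge\tau\}$.

\medskip
\noindent\emph{Step 2.} After observing $y_t$, set $W_{t+1}(a)=W_t(a)\ell_t(a)$. Here $\ell_t(a)=1$ for an inactive claim, and otherwise
\begin{equation}\label{update}
\ell_t(a)=\frac{c\,I(y_t\in A_t(a))}{\widehat P_t(A_t(a))}+\frac{(1-c)\,I(y_t\notin A_t(a))}{1-\widehat P_t(A_t(a))}.
\end{equation}

Function \eqref{npmle} is upper semicontinuous and is finite at the uniform vector. Hence the maximum is attained and the denominators in \eqref{update} are positive. The forecasts $\widehat q_t(\tau)$ never cross. Define
\begin{equation}\label{bt}
e_t(\tau)=\sup_z\Big\{|\hF_{t-1}(z)-F_{t-1}(z)|-\tfrac14|F_{t-1}(z)-\tau|\Big\}_+ .
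\end{equation}
A small value of $e_t(\tau)$ means that the predictive distribution knows the coverage error of \emph{every} point $z$ up to a relative error of one quarter.

\begin{thm}\label{thm:all}
With probability at least $1-\delta$, the following holds. If $\cT_n=(0,1)$, then for all $\tau\in(0,1)$ and all $r\in[\bar\tau,1]$,
\begin{equation}\label{mainall}
\sum_{t=1}^n\min\{e_t(\tau),r\}^2\le Cr\Lambda
\quad\text{and}\quad
\sum_{t=1}^n\min\{|F_{t-1}(\widehat q_t(\tau))-\tau|,r\}^2\le Cr\Lambda .
\end{equation}
In particular, $\sup_\tau L_n(\widehat q(\tau),\tau)\le C\Lambda$.
\end{thm}

The choice $r=\bar\tau$ is relevant for value-at-risk. It shows that the coverage error is small relative to $\bar\tau$ in most periods as soon as $n\bar\tau$ is large compared with $\Lambda$.

\begin{cor}\label{cor:qdar}
Suppose that Assumption \ref{as:scale} holds and that model \eqref{qdar} holds at all levels. With probability at least $1-\delta-\delta_n$,
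\[
\sup_{0<\tau<1}L_n(\widehat q(\tau),\tau)\le C\{Ap\log n+\log(1/\delta)\}.
\]
\end{cor}

Thus leaving $2p+1$ curves unrestricted costs no more, in order, than estimating $p$ numbers. The next theorem makes this precise.

\begin{thm}\label{thm:ar}
Fix $\tau$ and $p$. Let $y_t=\sum_{i=1}^p\phi_iy_{t-i}+\varepsilon_t$, with zero initial values and independent standard normal $\varepsilon_t$. For all sufficiently large $n$, every forecasting rule satisfies
\[
\sup_{\sum_i|\phi_i|\le1/2}E\,L_n(\widehat q,\tau)\ge c_\tau\,p\log n .
\]
\end{thm}

\begin{remark}\label{rem:credit}
Function \eqref{npmle} is a weighted version of Turnbull's (1976) likelihood for interval-censored data, with the claims in place of the observations. Scoring a quantile by a binomial likelihood goes back to Jeffreys; see Lavine (1995). The update \eqref{update} is a form of defensive forecasting, and the regret inequality \eqref{capital} below is of the type proved by Chernov and Vovk (2009) for experts who use different loss functions. The new ingredient is the use of \emph{pairs} of candidates. An interval of probability $c$ can be misjudged by a constant factor only $O(\Lambda/c)$ times, whereas a single quantile can be misjudged by $c$ as often as $\Lambda/c^2$ times. The first count, multiplied by the loss $c^2$, is summable over scales.
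\end{remark}

\begin{remark}\label{rem:sparse}
Zhu and Li (2019, Section 7) propose a first-order version of \eqref{qdar} for $N$ series with sparse coefficient matrices. Suppose that one equation holds at all levels, with coefficients bounded by $n^A$ and at most $s$ nonzero slopes at each level, where $1\le s\le n$. Suppose also that \eqref{scale} holds with the maximum taken over the $N$ lagged series. By Lemma \ref{lem:grid}, Corollary \ref{cor:qdar} then holds for that equation with $Ap\log n$ replaced by $s(\log N+A\log n)$. The support may vary with the level, and no condition on the joint design is needed.
\end{remark}

\section{Forecasting when only some levels are modelled}\label{sec:some}

Fix $\tau$. Suppose that the model is correct at $\tau$ and at the levels $\tau\pm c$ for $c$ in a set $\cC\subset(0,\bar\tau)$, which may be empty. For $0<\epsilon\le1$ define the \emph{gap ratio}
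\begin{equation}\label{gap}
\Gamma(\cC,\epsilon)=\sup_{\epsilon\le x\le1}\ \inf\big\{c/x:\ c\in\cC\cup\{1\},\ c\ge x\big\}.
\end{equation}
For a finite set, this is the largest ratio of two consecutive numbers in $\{\epsilon,1\}\cup(\cC\cap[\epsilon,1])$. It lies in $[1,1/\epsilon]$, and it is nonincreasing in both arguments.

Between modelled levels, $\hF_{t-1}$ need not be accurate. We therefore use it only to choose the weights of a second stage. Let $\epsilon=\min\{1,(\Lambda/n)^{1/2}\}$ and $V_1(j)=1/M$ for $1\le j\le M$. Add the following steps at each time $t$.

\medskip
\noindent\emph{Step 3 (before observing $y_t$).} Compute
\[
\Delta_t(j)=\hF_{t-1}(q_t(j))-\tau,\qquad \mu_t=\sum_jV_t(j)|\Delta_t(j)|,\qquad m_t(j)=|\Delta_t(j)|+3\mu_t+\epsilon .
\]
The forecast $\widetilde q_t$ is the smallest weighted median of the candidates $q_t(j)$, with weights $V_t(j)m_t(j)$. Put $s_t(j)=1$ if $q_t(j)<\widetilde q_t$ and $s_t(j)=-1$ if $q_t(j)>\widetilde q_t$. Give the candidates equal to $\widetilde q_t$ the common value $s_t(j)\in[-1,1]$ for which
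\begin{equation}\label{balance}
\sum_jV_t(j)m_t(j)s_t(j)=0 .
\end{equation}
Such a value exists by the definition of a weighted median.

\medskip
\noindent\emph{Step 4 (after observing $y_t$).} Let $V_{t+1}$ be the probability vector with
\[
V_{t+1}(j)\ \propto\ V_t(j)\Big[1+\tfrac1{16}m_t(j)s_t(j)\{I(y_t\le\widetilde q_t)-\tau\}\Big]e^{-\Delta_t(j)^2}.
\]

This stage is a probabilistic bisection (Horstein, 1963) in which the step size of each candidate is learned from $\hF_{t-1}$. It does not involve $\cC$.

\begin{thm}\label{thm:some}
Let $\cC_n=\{c\in(0,\bar\tau):\tau-c\in\cT_n\text{ and }\tau+c\in\cT_n\}$. With probability at least $1-\delta$, if $\tau\in\cT_n$, then
\[
L_n(\widetilde q,\tau)\le C\,\Gamma(\cC_n,\epsilon)\,\Lambda .
\]
\end{thm}

To state the matching lower bound, define
\[
R_n(M,\cC)=\inf_{\widehat q}\ \sup\ E\,L_n(\widehat q,\tau).
\]
The infimum is over all rules based on past observations and on past and current candidates. The supremum is over all processes and all systems of $M$ candidates for which, almost surely, $\cT_n$ contains $\tau$ and $\tau\pm c$ for every $c\in\cC$.

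\begin{thm}\label{thm:minimax}
Let $n^2\le M\le e^n$ and $\epsilon_M=(n^{-1}\log M)^{1/2}$. For every $\cC\subset(0,\bar\tau)$,
\[
c_\tau\,\Gamma(\cC,\epsilon_M)\log M\ \le\ R_n(M,\cC)\ \le\ C\,\Gamma(\cC,\epsilon_M)\log M .
\]
The upper bound is attained by $\widetilde q$ with $\delta=1/n$. The lower bound already holds for independent observations with densities and nonrandom candidates, even if the rule is randomized.
\end{thm}

Evaluating \eqref{gap} gives the following rates, where $\asymp$ denotes equality up to constants depending only on $\tau$.

\begin{cor}\label{cor:rates}
Let $n^2\le M\le e^n$.
\begin{itemize}
\item[(i)] If only $\tau$ is modelled, then $R_n\asymp(n\log M)^{1/2}$.
\item[(ii)] Let $K\ge1$ and $\epsilon_M^{1/(K+1)}<\bar\tau$. Then
\[
\inf_{|\cC|=K}R_n(M,\cC)\asymp\Big(\frac n{\log M}\Big)^{1/(2K+2)}\log M ,
\]
and this order is attained at $\cC=\{\epsilon_M^{i/(K+1)}:1\le i\le K\}$.
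\item[(iii)] If the band $[\tau-\rho,\tau+\rho]$ is modelled, where $0<\rho<\bar\tau$, then $R_n\asymp\min\{\rho^{-1}\log M,(n\log M)^{1/2}\}$.
\item[(iv)] If $\cC=\{2^{-i}\bar\tau:i\ge1\}\cap[\epsilon_M,1)$, then $R_n\asymp\log M$. Conversely, $R_n\le B\log M$ requires $|\cC|+1\ge\log(1/\epsilon_M)/\log(2+C_\tau B)$.
\end{itemize}
\end{cor}

\begin{remark}\label{rem:hidden}
The lower bound comes from periods in which the distribution changes sharply between two modelled levels. In those periods a small error in the quantile causes a large error in coverage, and no candidate reveals when they occur. The densities used there vanish on some intervals and can be of order $n^{1/2}$ on others. The theorem therefore does not contradict the usual single-level theory for regular densities. It measures how far additional levels can replace that regularity.
\end{remark}

\begin{remark}\label{rem:qdarsome}
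Suppose that Assumptions \ref{as:scale} and \ref{as:model} hold for the QDAR, with $\cT=\{\tau\}\cup\{\tau\pm c:c\in\cC\}\subset[1/n,1-1/n]$. Theorem \ref{thm:some} gives $L_n\le C\Gamma(\cC,\epsilon)\{Ap\log n+\log(1/\delta)\}$ with probability at least $1-\delta-\delta_n$. The construction for Theorem \ref{thm:minimax}, run with a single block and with $\epsilon$ in place of $\epsilon_M$, satisfies \eqref{qdar} on $\cT$ with all slopes zero. It satisfies Assumption \ref{as:scale} with $\delta_n=o(1/n)$, and it gives the lower bound $c_\tau\Gamma(\cC,\epsilon)$. For fixed $p$ and $A$, the powers of $n$ in Corollary \ref{cor:rates} are thus sharp within the QDAR as well.
\end{remark}

\section{Self-weighted confidence sets and diagnostic checking}\label{sec:conf}

Return to model \eqref{qdar} and fix $\tau$. For $\theta\in\Theta_n$, let $d_t(\theta)=F_{t-1}(q_t(\theta))-\tau$. A weighted sign statistic $\sum_tw_t\{I(y_t\le q_t(\theta))-\tau\}$ with predictable weights has compensator $\sum_tw_td_t(\theta)$. For a given value of $\sum_tw_t^2$, this is largest when $w_t$ is proportional to $d_t(\theta)$. In a smooth model, the linearization of $d_t(\theta)$ gives the efficient density weighting of Newey and Powell (1990) and Komunjer and Vuong (2010).

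Theorem \ref{thm:all} shows that these weights can be learned without estimating a density. Let $[\theta]$ be the grid point obtained by rounding each coordinate of $\theta$ towards zero, and define
\begin{align*}
w_t(\theta)&=\hF_{t-1}(q_t([\theta]))-\tau,\\
S_n(\theta)&=\sum_{t=1}^nw_t(\theta)\{I(y_t\le q_t(\theta))-\tau\}-\frac18\sum_{t=1}^nw_t^2(\theta).
\end{align*}
For $\alpha\in(0,1)$, the confidence set is $\widehat\Theta_n=\{\theta\in\Theta_n:S_n(\theta)<\log(1/\alpha)\}$.

\begin{thm}\label{thm:conf}
(i) If $\theta_\tau\in\Theta_n$ satisfies $F_{t-1}(q_t(\theta_\tau))=\tau$ for all $t\le n$, then $P(\theta_\tau\in\widehat\Theta_n)\ge1-\alpha$.

(ii) Suppose that Assumption \ref{as:scale} holds and that the model holds at all levels. With probability at least $1-\delta-\delta_n$,
\[
\sup_{\theta\in\widehat\Theta_n}\sum_{t=1}^nd_t^2(\theta)\le C\big[Ap\log n+\log\{1/(\alpha\delta)\}\big].
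\]
\end{thm}

Part (i) belongs to the tradition of exact sign-based inference (Campbell and Dufour, 1995; Chernozhukov, Hansen and Jansson, 2009). Part (ii) is the new statement. It holds uniformly in $\theta$, without identification, and also at the levels where the scale coefficients vanish.

For diagnostic checking, let $\Theta_0\subset\Theta_n$ be a submodel, such as one of lower order or one without a scale component. Reject it at level $\tau$ when $\widehat\Theta_n\cap\Theta_0$ is empty. By (i), the size is at most $\alpha$ for every $n$. Under the conditions of (ii), outside an event of probability $\delta+\delta_n$, the test rejects whenever $\inf_{\Theta_0}\sum_td_t^2(\theta)$ exceeds the bound in (ii).

\section{Conclusion and discussion}\label{sec:disc}

When no regularity is assumed, the accuracy of a quantile forecast is governed by the spacing of the levels at which the model is correct. A single level allows only a square-root rate. A geometric sequence of levels already gives the logarithmic rate of a parametric model. This provides a reason for specifying models such as the QDAR at many levels, even if only one value-at-risk is wanted.

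The results have limits. Step 1 is a concave maximization, but the QDAR grid has $n^{O(Ap)}$ points. The procedure therefore establishes what is attainable and is not yet a practical algorithm. The constants have not been optimized, no numerical study is reported, and no limiting distribution is derived. Efficient computation for nonlinear models, and the minimax rate for level sets that are not symmetric about $\tau$, remain open.

\appendix
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\section*{Appendix: Technical proofs}

This appendix proves Theorems \ref{thm:all}--\ref{thm:conf} and the corollaries. Lemmas \ref{lem:pairs} and \ref{lem:grid} are stated and proved at the end, and they do not depend on the theorems.

For each $u\in\cT_n$, fix an index $j(u)$ attaining the minimum in \eqref{Tn}. Put $j(0)=0$ and $j(1)=M+1$, and write
\[
z_t(u)=q_t(j(u)),\qquad g_t(u)=\hF_{t-1}(z_t(u)).
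\]
Then $|F_{t-1}(z_t(u))-u|\le1/n$. Lemma \ref{lem:pairs} provides an event $\mathcal E$, of probability at least $1-\delta/2$, on which
\begin{equation}\label{pairs}
\sum_{t=1}^n\Big[\{g_t(v)-g_t(u)\}^{1/2}-(v-u)^{1/2}\Big]^2\le C\Lambda
\end{equation}
for all $u<v$ in $\cT_n\cup\{0,1\}$ such that $v-u\ge3/n$, or $u=0$, or $v=1$.

We also use the following consequence of Hoeffding's lemma. If $Z_t\in\{0,1\}$ is adapted and $w_t$ is bounded and predictable, then
\begin{equation}\label{hoeff}
P\Big(\sum_tw_t\{Z_t-E(Z_t\mid\cF_{t-1})\}-\frac18\sum_tw_t^2\ge x\Big)\le e^{-x}.
\end{equation}
Indeed, the exponential of the difference on the left is a supermartingale. The same bound holds with $-w_t$ in place of $w_t$.

\begin{proof}[Proof of Theorem \ref{thm:all}]
Work on $\mathcal E$, suppose that $\cT_n=(0,1)$, and fix $\tau$ and $r\ge\bar\tau$. Put $\Delta_t=g_t(\tau)-\tau$.

\emph{The error at level $\tau$.} Suppose that $\tau\le1/2$, and let $\xi_t=\{g_t(\tau)^{1/2}-\tau^{1/2}\}^2$. Then
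\[
\Delta_t^2\le2\xi_t\{g_t(\tau)+\tau\}\le6\xi_t\max(r,|\Delta_t|).
\]
Hence $\min(|\Delta_t|,r)^2\le r\Delta_t^2/\max(r,|\Delta_t|)\le6r\xi_t$. By \eqref{pairs} for the pair $(0,\tau)$,
\begin{equation}\label{delta}
\sum_t\min(|\Delta_t|,r)^2\le Cr\Lambda .
\end{equation}
For $\tau>1/2$, use the pair $(\tau,1)$ in the same way.

\emph{The errors in the spacings.} The \emph{right knots} are $1-\tau$ and those numbers $(3/n)1.1^i$, $i\ge0$, that are smaller than $1-\tau$. The \emph{left knots} are defined likewise with $\tau$ in place of $1-\tau$. A right knot $c$ is \emph{bad} at time $t$ if $|g_t(\tau+c)-g_t(\tau)-c|>c/10$. A left knot $c$ is bad if $|g_t(\tau)-g_t(\tau-c)-c|>c/10$.

Each bad time contributes at least $c/900$ to the corresponding sum in \eqref{pairs}. So $c$ is bad at most $C\Lambda/c$ times. Let $a_t$ be the maximum of $3/n$ and all knots that are bad at time $t$. Apart from the two terminal ones, the knots form geometric sequences. Therefore
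\begin{equation}\label{at}
\sum_t\min(a_t,r)^2\le3r+C\Lambda\sum_{\text{knots }c}\frac{\min(c,r)^2}{c}\le Cr\Lambda .
\end{equation}

\emph{Interpolation.} Fix $t$ and $z$, and let $d=F_{t-1}(z)-\tau$. Suppose that some right knot exceeds $d_++a_t$, and let $c$ be the smallest one. It is not bad, and $c\le1.1(d_++a_t)$. Since $F_{t-1}(z_t(\tau+c))\ge\tau+c-1/n>F_{t-1}(z)$, we have $z<z_t(\tau+c)$. Thus $\hF_{t-1}(z)\le g_t(\tau)+1.1c$, which gives
\begin{equation}\label{out1}
\hF_{t-1}(z)-\tau\le|\Delta_t|+1.21(d_++a_t).
\end{equation}
If there is no such knot, then $1-\tau\le d_++a_t$ and \eqref{out1} is trivial. The left knots give, in the same way,
\begin{equation}\label{out2}
\tau-\hF_{t-1}(z)\le|\Delta_t|+1.21\{(-d)_++a_t\}.
\end{equation}

If $d>2a_t$, let $c$ be the largest right knot below $d-1/n$. Then $c\ge(d-1/n)/1.1>a_t$, so $c$ is not bad. Moreover $F_{t-1}(z_t(\tau+c))<F_{t-1}(z)$, so $z_t(\tau+c)<z$. Consequently
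\begin{equation}\label{in}
\hF_{t-1}(z)-\tau\ge-|\Delta_t|+0.9c\ge\tfrac9{11}d-|\Delta_t|-a_t .
\end{equation}
For $d\ge0$, combine \eqref{out1} with \eqref{in} if $d>2a_t$, and with \eqref{out2} otherwise. This yields
\[
|\hF_{t-1}(z)-F_{t-1}(z)|\le|d|/4+|\Delta_t|+4a_t .
\]
The case $d<0$ is symmetric. Hence $e_t(\tau)\le|\Delta_t|+4a_t$, and \eqref{delta} and \eqref{at} prove the first inequality in \eqref{mainall}.

At $z=\widehat q_t(\tau)$ we have $\hF_{t-1}(z)=\tau$. Then \eqref{bt} gives $|d|\le|d|/4+e_t(\tau)$, that is, $|d|\le4e_t(\tau)/3$. This proves the second inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:qdar}]
Combine Theorem \ref{thm:all} with Lemma \ref{lem:grid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ar}]
Give $\phi$ the prior $N(0,n^{-1/2}I_p)$. The prior probability of $\sum_i|\phi_i|>1/2$ is $o(1/n)$, and $L_n\le n$. It therefore suffices to bound the Bayes risk from below.

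Let $x_t=(y_{t-1},\dots,y_{t-p})'$ and $B_t=n^{1/2}I_p+\sum_{s\le t}x_sx_s'$. Given the past observations, $\phi'x_t$ is normal with variance $v_t=x_t'B_{t-1}^{-1}x_t$. With $\Phi$ the standard normal distribution function,
\[
|\Phi(\Phi^{-1}(\tau)+x)-\tau|\ge c_\tau\min(|x|,1).
\]
A normal variable lies at least $0.6$ standard deviations from any given point with probability at least $1/2$. So the Bayes risk is at least $c_\tau E\sum_t\min(v_t,1)$.

When $\sum_i|\phi_i|\le1/2$, we have $\max_t|y_t|\le2\max_t|\varepsilon_t|$ and $\sum_ty_t^2\le4\sum_t\varepsilon_t^2$. Under the prior, $\phi\to0$ in probability. It follows that $\sum_t(y_t-\varepsilon_t)^2=o_p(n)$, that $B_n/n\to I_p$ in probability, and that $\max_tv_t\le pn^{-1/2}\max_ty_t^2=o_p(1)$. With probability tending to one,
\[
\sum_t\min(v_t,1)\ge\sum_t\log(1+v_t)=\log\frac{\det B_n}{\det B_0}\ge\frac p3\log n .\qedhere
\]
\end{proof}

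\begin{proof}[Proof of Theorem \ref{thm:some}]
Write $d_t=F_{t-1}(\widetilde q_t)-\tau$ and $\Gamma=\Gamma(\cC_n,\epsilon)$. Note that $\epsilon\ge3/n$, $n\epsilon^2\le\Lambda$ and $\epsilon\le m_t(j)\le5$.

\emph{A weighted bound on the coverage errors.} Put
\[
x_t(j)=m_t(j)s_t(j)\{I(y_t\le\widetilde q_t)-\tau\}/16,
\]
so that $|x_t(j)|\le1/2$. By \eqref{balance}, $\sum_jV_t(j)\{1+x_t(j)\}=1$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the normalizing constant in Step 4 is at most
\[
1-\frac14\sum_jV_t(j)\Delta_t(j)^2\le\exp(-\mu_t^2/4).
\]
Now use $V_{n+1}(j)\le1$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. For every $j$,
\[
\sum_t\Big\{x_t(j)-\frac{m_t(j)^2}{256}-\Delta_t(j)^2+\frac{\mu_t^2}4\Big\}\le\log M .
\]
By \eqref{hoeff}, with probability at least $1-\delta/2$, for all $j$,
\[
\sum_tx_t(j)\ge\frac1{16}\sum_tm_t(j)s_t(j)d_t-\frac1{2048}\sum_tm_t(j)^2-\log(2M/\delta).
\]
We have $m_t(j)^2\le3\Delta_t(j)^2+27\mu_t^2+3\epsilon^2$ and $27\cdot9/2048<1/4$. The terms in $\mu_t^2$ can therefore be dropped, and
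\begin{equation}\label{stake}
\frac1{16}\sum_tm_t(j)s_t(j)d_t\le2\sum_t\Delta_t(j)^2+n\epsilon^2+2\log(2M/\delta).
\end{equation}

From now on, work on the intersection of this event with $\mathcal E$, and suppose that $\tau\in\cT_n$. Take $j=j(\tau)$ and write $m_t=m_t(j)$. Inequality \eqref{pairs} for the pair $(0,\tau)$ gives $\sum_t\Delta_t(j)^2\le C\Lambda$.

If $q_t(j)<\widetilde q_t$, then $d_t\ge-1/n$. If $q_t(j)>\widetilde q_t$, then $d_t\le1/n$. If the two are equal, then $|d_t|\le1/n$. In all three cases $s_t(j)d_t\ge|d_t|-2/n$. Hence \eqref{stake} gives
\begin{equation}\label{weighted}
\sum_tm_t|d_t|\le C\Lambda .
\end{equation}

\emph{The position of the forecast.} Let $a=|\hF_{t-1}(\widetilde q_t)-\tau|$, and suppose that $a>0$. The total weight in Step 3 is $4\mu_t+\epsilon$. Since $\widetilde q_t$ is a weighted median and $\hF_{t-1}$ is monotone, the candidates $i$ with $|\Delta_t(i)|\ge a$ carry at least half of it. By Markov's inequality they carry at most $\mu_t+(3\mu_t+\epsilon)\mu_t/a$. Thus
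\[
(3\mu_t+\epsilon)\mu_t/a\ge\mu_t+\epsilon/2\ge(3\mu_t+\epsilon)/3,
\]
and $a\le3\mu_t$. It follows that
\begin{equation}\label{position}
|\hF_{t-1}(\widetilde q_t)-g_t(\tau)|\le m_t .
\end{equation}

\emph{Summation over scales.} From each interval $(2^{-i-1},2^{-i}]$, $i\ge1$, that meets $\cC_n\cap[\epsilon,1)$, choose one point of the intersection. Call these points, together with $1$, the \emph{knots}. Their sum is at most $2$.

For every $x\in[\epsilon,1]$, the interval $[x,8\Gamma x]$ contains a knot. This is clear if $x>1/2$. Otherwise $[2x,4\Gamma x]$ contains a point of $\cC_n\cup\{1\}$ by \eqref{gap}, and some knot is within a factor $2$ of that point. In particular, consecutive knots $c^-<c$ satisfy $c\le8\Gamma c^-$.

A knot $c<1$ is \emph{bad} at time $t$ if $g_t(\tau+c)-g_t(\tau)\le c/2$ or $g_t(\tau)-g_t(\tau-c)\le c/2$. The knot $1$ is never bad. By \eqref{pairs}, a knot $c$ is bad at most $C\Lambda/c$ times.

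Let $c_t$ be the smallest knot that is at least $\min(2m_t,1)$ and is not bad at time $t$. If $c_t<1$, then \eqref{position} gives
\[
g_t(\tau-c_t)<\hF_{t-1}(\widetilde q_t)<g_t(\tau+c_t).
\]
Hence $z_t(\tau-c_t)<\widetilde q_t<z_t(\tau+c_t)$, and $|d_t|\le c_t+1/n\le2c_t$. The bound $|d_t|\le2c_t$ is trivial if $c_t=1$.

There are now two cases. If $c_t$ is the smallest knot that is at least $\min(2m_t,1)$, then $c_t\le16\Gamma m_t$ and $d_t^2\le32\Gamma m_t|d_t|$. Otherwise the preceding knot $c_t^-$ is bad at time $t$, and $d_t^2\le4c_t^2\le32\Gamma c_tc_t^-$. Summing over $t$ and using \eqref{weighted},
\[
\sum_td_t^2\le C\Gamma\Lambda+32\Gamma\sum_{c^-<c\ \text{consecutive}}c\,c^-\,\frac{C\Lambda}{c^-}\le C\Gamma\Lambda .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Write $\Gamma=\Gamma(\cC,\epsilon_M)$. With $\delta=1/n$, we have $\Lambda\le2\log M$ and $\epsilon\ge\epsilon_M$. The upper bound follows from Theorem \ref{thm:some}, the monotonicity of the gap ratio, and $L_n\le n$.

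\emph{Two base distributions.} For $0<x\le\bar\tau/8$, let $G_0$ and $G_1$ be the normal distribution functions with unit variance and with $\tau$th quantiles $0$ and $\mu=C_\tau x$, respectively. The function $\Phi^{-1}$ is Lipschitz on $[\tau-\bar\tau/4,\tau+\bar\tau/4]$. So $C_\tau$ can be chosen such that
\begin{equation}\label{sep}
G_0(\mu/2)\ge\tau+2x,\qquad G_1(\mu/2)\le\tau-2x .
\end{equation}

Let $D=\lfloor\frac12\log M\rfloor$, and let $N$ be an integer with $DN\le n$. Split the first $DN$ periods into $D$ blocks of length $N$. Give each block an independent fair bit, and let $\omega(t)$ be the bit of the block containing $t$. Any remaining periods use the last bit, and in them $y_t$ has the law $G_{\omega(t)}$.

Choose at most $n$ points of $\{\tau\}\cup\{\tau\pm c:c\in\cC\}$ such that every point of this set is within $1/n$ of a chosen one. The candidates are the sequences $t\mapsto G_{\omega(t)}^{-1}(u)$, for all chosen $u$ and all $2^D$ values of the bits. There are at most $n2^D\le M$ of them, and we repeat some if necessary.

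In both cases below, once auxiliary variables are averaged out, the $y_t$ are independent with laws $G_{\omega(t)}$ given the bits. The other blocks then carry no information on $\omega(t)$. The observations in its own block give a Kullback--Leibler divergence of at most $N\mu^2/2$. The Bretagnolle--Huber inequality states that $P_0(B)+P_1(B^c)\ge\frac12\exp\{-\mathrm{KL}(P_0,P_1)\}$ for every event $B$ (Tsybakov, 2009, Section 2.4). Thus, for $t\le DN$ and any forecast,
\begin{equation}\label{test}
P\{\omega(t)=0,\ \widehat q_t\ge\mu/2\}+P\{\omega(t)=1,\ \widehat q_t<\mu/2\}\ge\tfrac14e^{-N\mu^2/2}.
\end{equation}

\emph{Case $\Gamma\le16/\bar\tau$.} Take $x=\bar\tau\epsilon_M/8$ and $N=\lfloor\epsilon_M^{-2}\rfloor$, and let $y_t$ have the law $G_{\omega(t)}$. On the events in \eqref{test}, the coverage error is at least $2x$ by \eqref{sep}. The Bayes risk is therefore at least $c_\tau DNx^2\ge c_\tau\log M\ge c_\tau\Gamma\log M$.

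\emph{Case $\Gamma>16/\bar\tau$.} Choose $x\in[\epsilon_M,1]$ such that $x'=\inf\{c\in\cC\cup\{1\}:c\ge x\}$ satisfies $x'\ge\Gamma x/2$. Put $H=\min(x',\bar\tau/2)$. Then $\cC$ does not meet $(x,H)$, and
\[
H/x\ge\bar\tau\Gamma/4>4 .
\]
In particular $x\le\bar\tau/8$. Take $N=\lfloor x^{-2}\rfloor$, so that $DN\le n$. Let $J_1,\dots,J_{DN}$ be independent Bernoulli variables, independent of the bits, with mean $\eta=x/(H-x)$. They are part of the unknown law of the process, on which we are placing a prior.

Given the bits and the $J_t$, let $y_t=G_{\omega(t)}^{-1}(U_t)$ with independent $U_t\in(0,1)$, distributed as follows. If $\omega(t)=0$, then $U_t$ has density one outside $(\tau+x,\tau+H)$. The remaining mass $H-x$ is spread uniformly over $(\tau+x,\tau+2x)$ if $J_t=1$, and over $(\tau+2x,\tau+H)$ if $J_t=0$. If $\omega(t)=1$, use the mirror image about $\tau$: the mass of $(\tau-H,\tau-x)$ is spread over $(\tau-2x,\tau-x)$ if $J_t=1$, and over $(\tau-H,\tau-2x)$ if $J_t=0$.

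This construction has three properties. First, $P(U_t\le u)=u$ whenever $|u-\tau|\le x$ or $|u-\tau|\ge H$, whatever the value of $J_t$. So all the required levels belong to $\cT_n$. Second, by the choice of $\eta$, averaging over $J_t$ makes $U_t$ uniform. So \eqref{test} applies. Third, if $J_t=1$, then \eqref{sep} gives
\[
F_{t-1}(\mu/2)\ge\tau+H\ \text{ when }\omega(t)=0,\qquad F_{t-1}(\mu/2)\le\tau-H\ \text{ when }\omega(t)=1 .
\]
Under the prior, $J_t$ is independent of $(\omega(t),\widehat q_t)$. The Bayes risk is therefore at least
\[
DN\,\eta H^2\cdot\tfrac14e^{-N\mu^2/2}\ge c_\tau D\,H/x\ge c_\tau\Gamma\log M .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
If $|\cC|=K$, the consecutive ratios that define $\Gamma$ number at most $K+1$ and have product $1/\epsilon_M$. Hence $\Gamma\ge\epsilon_M^{-1/(K+1)}$, with equality for the empty set and for the set in (ii). This proves (i), (ii) and the converse in (iv). For the band, $\Gamma=1/\max(\rho,\epsilon_M)$. For the set in (iv), $1\le\Gamma\le2/\bar\tau$.
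\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conf}]
Part (i) is \eqref{hoeff} with $Z_t=I(y_t\le q_t(\theta_\tau))$.

For (ii), consider a grid point $\vartheta$, and write $w_t=w_t(\vartheta)$ and $d_t=d_t(\vartheta)$. Let $N(\vartheta)$ be the number of $t\le n$ with
\[
|F_{t-1}(y_t)-F_{t-1}(q_t(\vartheta))|\le1/(2n).
\]
Given $\cF_{t-1}$, the variable $F_{t-1}(y_t)$ is uniform. Hence $Ee^{N(\vartheta)}\le\{1+(e-1)/n\}^n\le e^2$. By Markov's inequality and \eqref{hoeff}, with probability at least $1-\delta/2$, every grid point satisfies $N(\vartheta)\le2+\log(4M/\delta)$ and
\[
\sum_tw_t\{I(y_t\le q_t(\vartheta))-\tau\}\ge\sum_tw_td_t-\frac18\sum_tw_t^2-\log(4M/\delta).
\]

Intersect this event with $\mathcal E$ and with \eqref{scale}, and let $[\theta]=\vartheta$. By Lemma \ref{lem:grid}, $|d_t(\theta)-d_t|\le1/(2n)$. So the indicators $I(y_t\le q_t(\theta))$ and $I(y_t\le q_t(\vartheta))$ differ at most $N(\vartheta)$ times. Since $|w_t|\le1$,
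\[
S_n(\theta)\ge\sum_t(w_td_t-w_t^2/4)-C\Lambda .
\]
By \eqref{bt}, $|w_t-d_t|\le|d_t|/4+e_t(\tau)$. Therefore
\[
w_td_t-\frac{w_t^2}4\ge\frac{d_t^2}2-\frac{(w_t-d_t)^2}2\ge\frac7{16}d_t^2-e_t(\tau)^2 .
\]
The proof of Theorem \ref{thm:all} shows that $\sum_te_t(\tau)^2\le C\Lambda$ on the present event. Hence $S_n(\theta)<\log(1/\alpha)$ implies $\sum_td_t^2\le C\{\Lambda+\log(1/\alpha)\}$. The same bound follows for $\sum_td_t^2(\theta)$.
\end{proof}

It remains to prove the two lemmas. In the first, the passage from a logarithmic regret bound to a Hellinger bound is a standard argument; see, for example, Zhang (2006).

\begin{lemma}\label{lem:pairs}
There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which \eqref{pairs} holds for all $u<v$ in $\cT_n\cup\{0,1\}$ such that $v-u\ge3/n$, or $u=0$, or $v=1$.
\end{lemma}

\begin{proof}
Let $N_0=(M+2)^2(n-1)$ be the number of claims. Differentiate \eqref{npmle} at $\widehat P_t$ in the direction of the point mass on the cell containing $y_t$. The derivative equals $\sum_aW_t(a)\{\ell_t(a)-1\}$, and it is nonpositive by optimality. Thus the total weight never increases, and for every claim and every sequence of observations,
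\begin{equation}\label{capital}
\sum_{t=1}^n\log\ell_t(a)\le\log N_0 .
\end{equation}

Fix $a=(i,j,c)$. At an active time, let $p_t$ be the true conditional probability of $A_t(a)$, and let $\widehat p_t=\widehat P_t(A_t(a))$. Write $\pi_t(x)=x$ if $y_t\in A_t(a)$, and $\pi_t(x)=1-x$ otherwise. Define
\begin{align*}
X_t&=\frac{\pi_t(p_t)}{\pi_t(c)},&\chi_t^2&=\frac{(p_t-c)^2}{c(1-c)},\\
Y_t&=\Big\{\frac{\pi_t(\widehat p_t)}{\pi_t(p_t)}\Big\}^{1/2},&h_t^2&=1-(p_t\widehat p_t)^{1/2}-\{(1-p_t)(1-\widehat p_t)\}^{1/2}.
\end{align*}
At inactive times put $X_t=Y_t=1$ and $\chi_t=h_t=0$. Then
\[
E(X_t\mid\cF_{t-1})=1+\chi_t^2,\qquad E(Y_t\mid\cF_{t-1})=1-h_t^2,\qquad X_tY_t^2\ell_t(a)=1 .
\]
The products $\prod_tX_te^{-\chi_t^2}$ and $\prod_tY_te^{h_t^2}$ therefore have means at most one. Let $\mathcal E$ be the event that both are at most $4N_0/\delta$ for every claim. By Markov's inequality, $P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, by \eqref{capital},
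\begin{equation}\label{hell}
2\sum_th_t^2\le2\log\frac{4N_0}\delta+\sum_t\log X_t+\sum_t\log\ell_t(a)\le4\log\frac{4N_0}\delta+\sum_t\chi_t^2 .
\end{equation}

Now let $u<v$ be as in the statement. The pair $(0,1)$ is trivial. For any other pair, $z_t(u)<z_t(v)$ at all times. Choose an admissible $c$ within $1/n$ of $v-u$, and consider the claim $(j(u),j(v),c)$. It is always active, $\widehat p_t=g_t(v)-g_t(u)$, and $|p_t-(v-u)|\le2/n$. Since $c(1-c)\ge1/(2n)$, we get $\chi_t^2\le18/n$. Finally,
\[
\{\widehat p_t^{1/2}-(v-u)^{1/2}\}^2\le2(\widehat p_t^{1/2}-p_t^{1/2})^2+2|p_t-(v-u)|\le4h_t^2+4/n .
\]
Together with \eqref{hell}, this proves \eqref{pairs}. Because \eqref{hell} holds for all claims at once, the indices $j(u)$ and $j(v)$ may depend on the whole sample.
\end{proof}

\begin{lemma}\label{lem:grid}
The QDAR grid satisfies $\log M\le CAp\log n$. Whenever \eqref{scale} holds,
\[
|F_{t-1}(q_t(\theta))-F_{t-1}(q_t([\theta]))|\le1/(2n)\qquad\text{for all }\theta\in\Theta_n\text{ and }t\le n .
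\]
In the sparse model of Remark \ref{rem:sparse}, the same inequality holds with a grid for which $\log M\le Cs(\log N+A\log n)$.
\end{lemma}

\begin{proof}
Each coordinate takes at most $201n^{3A+3}$ grid values, which gives the bound on $M$. Let $Y=\max_i|y_{t-i}|$. Since $|\SQ(x)-\SQ(x')|\le(2|x-x'|)^{1/2}$ and $p\le n$,
\[
|q_t(\theta)-q_t([\theta])|\le hnY+\{2h(1+nY^2)\}^{1/2}\le\tfrac12n^{-A-1}(1+Y).
\]
Multiplying by $\sup_zf_{t-1}(z)$ and using \eqref{scale} proves the inequality. In the sparse model, rounding towards zero does not enlarge the support, so the same calculation applies. There are at most $(2N+1)^s$ supports, each with at most $s+1$ free coordinates.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. \emph{Information and Inference} 10, 455--482.

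Bastani, O., Gupta, V., Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2022). Practical adversarial multivalid conformal prediction. \emph{Advances in Neural Information Processing Systems} 35.

Bhatnagar, A., Wang, H., Xiong, C. and Bai, Y. (2023). Improved online conformal prediction via strongly adaptive online learning. arXiv:2302.07869.

Campbell, B. and Dufour, J.-M. (1995). Exact nonparametric orthogonality and random walk tests. \emph{Review of Economics and Statistics} 77, 1--16.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. arXiv:0902.4127.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. \emph{Journal of Econometrics} 152, 93--103.

Christoffersen, P. F. (1998). Evaluating interval forecasts. \emph{International Economic Review} 39, 841--862.

Ding, T., Gibbs, I. and Tibshirani, R. J. (2025). Calibrated multi-level quantile forecasting. arXiv:2512.23671.

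Engle, R. F. and Manganelli, S. (2004). CAViaR: conditional autoregressive value at risk by regression quantiles. \emph{Journal of Business \& Economic Statistics} 22, 367--381.

Gibbs, I. and Cand\`es, E. J. (2021). Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.

Horstein, M. (1963). Sequential transmission using noiseless feedback. \emph{IEEE Transactions on Information Theory} 9, 136--143.

Kim, H., Gibbs, I., Mahoney, M. W. and Tibshirani, R. J. (2026). Online quantile omniprediction for proper losses. arXiv:2610.21342.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. \emph{Journal of the American Statistical Association} 101, 980--990.

Komunjer, I. and Vuong, Q. (2010). Efficient estimation in dynamic conditional quantile models. \emph{Journal of Econometrics} 157, 272--285.

Lavine, M. (1995). On an approximate likelihood for quantiles. \emph{Biometrika} 82, 220--222.

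Lei, J. and Wasserman, L. (2014). Distribution-free prediction bands for non-parametric regression. \emph{Journal of the Royal Statistical Society, Series B} 76, 71--96.

Ling, S. (2005). Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{Journal of the Royal Statistical Society, Series B} 67, 381--393.

Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. \emph{Econometric Theory} 6, 295--317.

Shen, Y., Xia, D. and Zhou, W.-X. (2024). Online quantile regression. arXiv:2402.04602.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Turnbull, B. W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. \emph{Journal of the Royal Statistical Society, Series B} 38, 290--295.

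Wang, Z., Chen, K., Lin, Y. and Ying, Z. (2024). Semiparametric efficient estimation of quantile regression. \emph{Statistica Sinica}, preprint SS-2024-0378, doi:10.5705/ss.202024.0378.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Annals of Statistics} 34, 2180--2210.

Zhu, Q. and Li, G. (2019). Quantile double autoregression. arXiv:1902.05813.

Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile autoregressive conditional heteroscedasticity. arXiv:2306.08794.

\endgroup
\end{document}
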